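# Escaping Rays and Approximate Controllability of Convex Analytic Membranes by Nonnegative Forces

Claude

*Autonomous unpublished manuscript*

## Foreword

A membrane with fixed edge is driven by a nonnegative force supported in an open set. For bounded convex plane domains with real-analytic boundary, it is proved that the membrane is approximately controllable in finite time from every open set if and only if the domain is a disc. Equivalently, the disc is the only such domain in which free vibrations change sign on each open set within a bounded time. The obstruction is a stable manifold of the billiard flow. Necessary conditions are also obtained in higher dimensions and on closed analytic manifolds.

## Introduction

We study when a vibrating membrane can be controlled by a force which acts on a small set and in one direction only.

For a finite-dimensional system $\dot x=Cx+u$, with $u$ in a closed convex cone, questions of this kind were answered by Brammer [1] and Smirnov [2, Theorem 3.1]. In Smirnov's form of the test, every state can be steered asymptotically to zero precisely when no nonzero adjoint solution of subexponential growth stays in the polar cone for all $t\ge0$. For a conservative system the growth restriction is void, and compactness allows the half-line to be replaced by a bounded interval. This gives a control time independent of the initial state.

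For a membrane $\Omega$ pushed on an open set $\omega$, the adjoint solutions are the free vibrations. The test on the half-line is always passed, by almost periodicity (see [3, 4]). Passing to a bounded interval is the oscillation problem: *is there a time $T$ such that no nonzero free vibration is nonnegative on $(0,T)\times\omega$?*

The answer is affirmative for $\omega=\Omega$ [3]. Haraux and Komornik [5] showed that no such time need exist at a single point of a rectangle, and Haraux [6] raised the question for an open part of a square. Pighin and Zuazua [7] proved controllability between sufficiently smooth trajectories by nonnegative forces. They assume the geometric control condition, which excludes small interior sets of a convex domain. With forces of both signs, approximate controllability in finite time holds from every open set, whatever the shape of the domain [8].

With nonnegative forces the shape matters. Our main result, Theorem 3.4, states that **a bounded convex plane domain with analytic boundary has a finite oscillation time on every open set if and only if it is a disc.** Every other such domain contains a small disc on which free vibrations can stay arbitrarily close to the constant $1$ for arbitrarily long times.

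Section 1 shows that a family of rays which leaves a point and never returns forces an approximation property of Runge type. The use of analytic singularities in wave control, including obstructions to the control of eigenfunctions, goes back to Lebeau [9]. In Section 2 escaping rays are obtained from Lyapunov exponents and Aubry–Mather theory, with the help of the rigidity theorems of Bialy [10] and Burago and Ivanov [11]. Section 3 proves the positive result for the disc.

## 1 Analytic singularities and escaping rays

Let $M$ be a compact connected real-analytic Riemannian manifold of dimension $n\ge2$, with analytic or empty boundary. Put
$$P=\partial_t^2-\Delta+\mu^2,$$
with the Dirichlet condition. Here $\mu\ge0$, and $\mu>0$ if $\partial M=\emptyset$. For membranes $\mu=0$.

A *wave* is a real solution of $Pv=0$ with Cauchy data in $L^2\times H^{-1}$. It is *elementary* if it is a finite sum of normal modes. A *ray* is a unit-speed geodesic, defined for $t\ge0$ and reflected at the boundary. It is *regular* if its reflections are transversal and finite in number on bounded intervals.

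We recall two facts about the analytic wave front set $WF_A$. The first is in [12, Sections 8.5 and 8.6] and the second in [13].

**Theorem 1.1.** Let $y$ solve $Py=0$ in an open subset of $\mathbb R\times M$. Assume that $y$ is smooth up to the boundary and vanishes there.

1. Suppose that the restriction of a real $C^2$ function $\phi$ to $\operatorname{supp}y$ has a local minimum at an interior point of $\mathbb R\times M$ where $d\phi\ne0$. Then $d\phi$ at that point belongs to $WF_A(y)$, and in particular is characteristic.
2. Within the open set, $WF_A(y)$ is invariant along null bicharacteristics and under their transversal reflections.

Fix an interior point $x_0$. Write $B_\rho$ and $S_\rho$ for the open ball and the sphere of radius $\rho$ about it.

We call $x_0$ an *escape point* if there are numbers $R,\eta>0$, with $\bar B_{3R}$ a convex normal ball in the interior of $M$, a 1-Lipschitz function $b$ on $B_{3R}$, and regular rays $\gamma_x$, $x\in\bar B_R$, such that:

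**(E1)** $\gamma_x(0)=x$ and $b(\gamma_x(R))=b(x)+R$;

**(E2)** if $x\in S_R$ and $b(x)\ge b(x_0)+R-\eta$, then $\gamma_x$ never meets $B_\eta$.

A ray as in (E2) satisfies $d(x_0,\gamma_x(R))\ge2R-\eta$, by (E1) alone. After decreasing $\eta$ we may therefore assume that it points strictly outward at $x$.

This gives a convenient sufficient condition. Let $b\in C^{1,1}$ satisfy $|\nabla b|=1$ near $x_0$. Suppose that the rays with initial velocities $\nabla b(x)$ are regular and, once they have left a fixed small ball about $x_0$, keep a fixed positive distance from $x_0$. Then $x_0$ is an escape point.

**Theorem 1.2.** Let $x_0$ be an escape point. There is $r>0$, depending only on $R$, $\eta$ and the metric on $B_{3R}$, with the following property for every $T$. Let $F$ be a distribution supported in $K=[0,T]\times\bar B_r$, and let $y$ solve
$$Py=F,\qquad y=0\ \text{ for } t<0. \tag{1}$$
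If $y$ is analytic in the interior for $t>T$, then $\operatorname{supp}y\subset K$.

**Proof.** It suffices to show that $y$ vanishes over the connected set $G=\operatorname{int}M\setminus\bar B_r$, since analyticity then gives $y=0$ for $t>T$. Suppose it does not. After convolution in $t$, elliptic regularity allows us to assume that $y$ is smooth outside $\mathbb R\times\bar B_r$.

Consider the first arrival time
$$\tau(x)=\inf\{t:(t,x)\in\operatorname{supp}y\},\qquad x\in G.$$
It is lower semicontinuous and bounded below.

We claim that $\tau$ is finite and 1-Lipschitz along curves in $G$. Take a closed normal ball in $G$ with centre $x'$ and radius $2\rho$, and a point $x$ with $d(x,x')\le\rho$ and $\tau(x)<\infty$. Choose a smooth function $\kappa$ on $[0,2\rho)$ with $\kappa'>1$, which equals $(1+\varepsilon)s$ for $s\le\rho$ and tends to infinity at $2\rho$.

The function $\tau+\kappa(d(\cdot,x'))$ attains its minimum. Away from $x'$ the differential of $t+\kappa(d(\cdot,x'))$ is noncharacteristic, so by Theorem 1.1 the minimum is at $x'$. Thus $\tau(x')\le\tau(x)+(1+\varepsilon)d(x,x')$, which proves the claim.

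Let $t_1$ be the minimum of $\tau$ on the shell $\bar B_{3r}\setminus B_{2r}$. Then
$$|\tau(x)-t_1-d(x,x_0)|\le Cr,\qquad x\in B_{3R}\setminus B_{3r}. \tag{2}$$
The upper bound follows by joining $x$ to the minimum point along a curve outside $B_{2r}$. For the lower bound, multiply $y$ by a function equal to $0$ on $B_{2r}$ and to $1$ outside $B_{3r}$. The product has a source supported over the shell and in $t\ge t_1$, and we apply finite propagation speed.

Let $x_1$ minimize $\tau-b$ on $S_R$. Comparison with the point $\gamma_{x_0}(R)$ and (2) give
$$b(x_1)\ge b(x_0)+R-2Cr.$$
For small $r$, the ray $\gamma_{x_1}$ therefore points outward and never meets $\bar B_r$.

By finite propagation speed there is a point $z$ with $d(z,x_1)\le R/2$ and $\tau(z)\le\tau(x_1)-R/2$. The Lipschitz bound makes both inequalities equalities. By (2), $z\in B_R$ for small $r$, so the segment from $z$ arrives at $x_1$ pointing outward.

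Put $z'=\gamma_{x_1}(R)$. Near $x_1$ we have
$$\tau(x)-b(x)\le\tau(z)-b(z')+d(z,x)+d(x,z'),$$
with equality at $x_1$. Hence $d(z,\cdot)+d(\cdot,z')$ has a local minimum on $S_R$ at $x_1$. The arriving segment and $\gamma_{x_1}$ consequently have the same tangential velocity. Both point outward and have unit speed, so together they form one ray.

Near the midpoint of the segment,
$$\tau(x)\ge\tau(x_1)-d(x,x_1),$$
with equality at the midpoint. By Theorem 1.1, the covector $dt+d_xd(x,x_1)$ belongs to $WF_A(y)$ there. Its bicharacteristic follows the segment and then $\gamma_{x_1}$, and never meets the support of $F$. Thus $y$ has analytic singularities at arbitrarily large times, a contradiction. ∎

**Corollary 1.3.** With the same $r$ and any $T$, every real smooth solution $h$ of $Ph=0$ near $K$ is a uniform limit on $K$ of elementary waves.

**Proof.** Let a measure $F$ on $K$ annihilate all elementary waves. The eigenfunction expansion shows that the solution of (1) vanishes for $t>T$. By Theorem 1.2 it is supported in $K$. Hence $\langle F,h\rangle=\langle y,Ph\rangle=0$, and the Hahn–Banach theorem applies. ∎

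## 2 Necessary conditions of controllability

Let $\omega$ be a nonempty open subset of the interior of $M$. Consider the system
$$Py=u,\qquad u\in L^2((0,T)\times\omega),\qquad u\ge0. \tag{1}$$
Denote by $\mathcal R_T\subset H_0^1\times L^2$ the convex cone of initial states which can be brought to rest at time $T$. Its density means that every state can be steered arbitrarily close to every other state in time $T$. We are concerned with the condition

**(U)** there is $T$ such that no nonzero wave is nonnegative on $(0,T)\times\omega$.

The following facts are standard.

**Lemma 2.1.** Condition (U) holds if and only if $\mathcal R_T$ is dense for some $T$. The union of all $\mathcal R_T$ is always dense.

**Proof.** If a solution of (1) is at rest at time $T$, then for every wave $v$
$$\iint uv=\langle y(0),v_t(0)\rangle-\langle y_t(0),v(0)\rangle.$$
Thus the polar cone of $\mathcal R_T$ consists of the waves nonnegative on $(0,T)\times\omega$. This proves the first statement.

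Let $v\ge0$ on $(0,\infty)\times\omega$. For $0\le\varphi\in C_c^\infty(\omega)$, the function $\langle v(t),\varphi\rangle$ is almost periodic, has mean zero and is nonnegative for $t>0$. It therefore vanishes. Each Fourier coefficient of $v$ is then an eigenfunction vanishing on $\omega$, so $v=0$. ∎

**Theorem 2.2.** Let $x_0$ be an escape point, let $r$ be given by Theorem 1.2, and let $\omega\subset B_r$. Then for every $T$:

1. some elementary wave is strictly positive on $[0,T]\times\bar B_r$, so that (U) fails;
2. the closure of $\mathcal R_T$ contains no line;
3. no nonzero elementary wave can be brought to rest at time $T$ by a force supported in $\bar B_r$, even if the force may change sign.

**Proof.** In a slightly larger ball solve $\Delta h=\mu^2h$ with boundary value $1$. This gives a positive stationary solution, equal to $1$ when $\mu=0$. Corollary 1.3 yields a positive elementary wave $v_0$.

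For every elementary $v$, the wave $v_0+sv$ lies in the polar cone when $|s|$ is small. If a state and its negative both lie in the closure of $\mathcal R_T$, all these waves annihilate it. Hence the state is zero.

The last statement is Theorem 1.2 with time reversed. ∎

We now look for escape points. A periodic regular ray is *hyperbolic* if all Lyapunov exponents of its Poincaré map are nonzero.

**Theorem 2.3.** If $M$ has a hyperbolic periodic regular ray, then it has an escape point.

**Proof.** Let $W$ be a forward invariant local stable manifold of the orbit in the unit cotangent bundle. Its rays are regular and approach the orbit uniformly. Over the interior of $M$ it is a smooth Lagrangian manifold of dimension $n$.

The focal points of a Lagrangian family along a geodesic are isolated. Hence the projection $W\to M$ has full rank somewhere. By Sard's theorem its image contains an interior regular value $x_0$ which is not on the periodic ray.

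A ray of $W$ starting at $x_0$ passes through $x_0$ only finitely many times. Restart it at the last passage. Near this covector $W$ is the graph of $db$, where $|\nabla b|=1$. The neighbouring rays of $W$ do not come back near $x_0$. This follows from continuity on bounded time intervals and from uniform convergence afterwards. ∎

**Example 2.4.** In a noncircular ellipse, a ray through a focus passes alternately through the two foci and converges to the major axis. Take the last passage of such a ray through a given point, and let $b$ be plus or minus the distance to the corresponding focus. It follows that every interior point off the major axis is an escape point.

A convex domain is not known in advance to have a hyperbolic orbit, so degenerate orbits must also be considered.

**Theorem 2.5.** Every bounded convex plane domain with analytic boundary, other than a disc, has an escape point.

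**Proof.** Parametrize the boundary analytically by $\gamma(s)$, $s\in\mathbb R/\mathbb Z$. It contains no segment. The chord length $h(s,s')$ satisfies $h_{12}>0$ for $s<s'<s+1$.

Call a lifted billiard orbit *maximal* if each finite piece is longest among configurations with the same ends and the same number of links. We use these facts of Aubry–Mather theory [14]:

- Maximal orbits form a closed set, on which the rotation number exists and is continuous. For fixed $s_0$ it is nondecreasing in $s_1$.
- For coprime $0<p<q$, the longest polygons with $q$ links and $p$ turns are maximal orbits with $q$ distinct vertices.
- Two maximal orbits with the same $s_0$ and the same rotation number coincide if that number is irrational or if one of them is periodic.
- On a finite piece of a maximal orbit, the Hessian of length in the inner vertices is negative definite.

Suppose first that, for every $p/q$, every boundary point is a vertex of a longest polygon. Fix $s_0$, and consider the relatively closed set of those $s_1\in(s_0,s_0+1)$ which give maximal orbits. On this set the rotation number is strictly increasing and takes every rational value in $(0,1)$. Hence the set has no gaps.

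The set also approaches both ends of the interval. Indeed, the perimeters of the longest polygons of type $1/q$ tend to the perimeter of the domain, so their links tend to zero. The same polygons may be traversed backwards.

Thus every orbit is maximal, and the level sets of the rotation number foliate the phase cylinder by continuous invariant graphs. By Mather [15], the existence of such graphs forces positive curvature. By Bialy [10], a convex billiard with such a foliation is circular. This case is excluded.

There is therefore a fraction $p/q$ for which the vertices of longest polygons form a proper closed subset of the boundary. Let $s=0$ be a boundary point of this subset. Near the corresponding polygon, maximize length over the inner vertices, with $s_0=s$ and $s_q=s'+p$.

The resulting function $H(s,s')$ is analytic. It satisfies $H_{12}>0$, because a positive definite tridiagonal matrix with negative off-diagonal entries has a positive inverse. The function $H(s,s)$ has a maximum at $0$ and is not constant, by the choice of the point. Let $2k$ be the order of this maximum.

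We construct a stable curve by a graph transform (compare [16]). Three successive returns $s+e$, $s$, $s-d$ belong to an orbit when
$$H_2(s+e,s)+H_1(s,s-d)=0.$$
Solving for $e$ gives an analytic function $E(s,d)$, with $E_d=H_{12}(s,s-d)/H_{12}(s+E,s)$. Consequently
$$E(s,d)=as^{2k-1}+d+O(s^{2k})+O(s^{2k-1}d)+O(d^2),\qquad a>0, \tag{2}$$
where each remainder is an analytic multiple of the indicated monomial.

Choose $A\ge1$ with $kA^2>a$, and then a small $\sigma>0$. In the region $0\le s\le\sigma$, $0\le d\le As^k$, formula (2) gives
$$E\ge0,\qquad E_s\ge0,\qquad E_d>0,\qquad E\le A(s+E)^k.$$
The last inequality is obvious for $k=1$. For $k\ge2$ it suffices to check it at $d=As^k$, since $A(s+e)^k-e$ decreases in $e$. There the difference of its two sides is $(kA^2-a)s^{2k-1}+O(s^{2k})$.

Consider the nondecreasing 1-Lipschitz functions $G$ on $[0,\sigma]$ with $0\le G(s)\le As^k$. They form a compact convex set. The map $(s,d)\mapsto(s+E,E)$, followed by restriction to $[0,\sigma]$, acts continuously on their graphs and preserves this set. Schauder's theorem gives an invariant $G$.

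Put $g(s)=s-G(s)$. Then $s,g(s),g^2(s),\dots$ are the successive returns of a billiard orbit. Moreover $0\le g(s)<s$ for $s>0$, because $E(s,0)>0$.

Let $s_*=\sigma/2$. For $s$ near $s_*$, all later vertices of this orbit lie in a fixed compact part of the boundary which omits $\gamma(s_*)$. By strict convexity, all chords after the first keep a positive distance from $\gamma(s_*)$.

The unit direction $\mathbf e(s)$ of the first chord is Lipschitz and transversal to the boundary. So $(s,l)\mapsto\gamma(s)+l\mathbf e(s)$ is bi-Lipschitz for small $l\ge0$. In these coordinates set
$$b=l+\int_{s_*}^s\langle\mathbf e,\gamma'\rangle\,ds.$$
Since $\langle\mathbf e,\mathbf e'\rangle=0$ almost everywhere, we have $\nabla b=\mathbf e$. Thus $b\in C^{1,1}$, and every interior point close to $\gamma(s_*)$ is an escape point. ∎

On a closed manifold, escape points can be forced by the first Betti number $b_1$.

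**Theorem 2.6.** Let $\partial M=\emptyset$.

1. If $b_1(M)>n$, then every point is an escape point. This includes orientable surfaces of genus at least two.
2. If $b_1(M)=n$, then every point which has a conjugate point is an escape point.

In particular, an analytic Riemannian torus on which (U) holds for every open set is flat.

**Proof.** For $c\in H^1(M;\mathbb R)$, let $\mathcal L_c$ be the set of 1-Lipschitz functions on the universal cover with $b(gx)=b(x)+c(g)$ for all deck transformations $g$. A unit-speed curve is *calibrated* by $b$ if $b$ increases along it at unit rate.

Let $\mathcal S$ be the unit sphere of the norm dual to the stable norm. For $c\in\mathcal S$, the weak KAM theorem [17] gives $b_c\in\mathcal L_c$ which calibrates a geodesic ray from every point. These rays satisfy (E1).

Suppose that $x_0$ is not an escape point, and fix a lift of it. Failure of (E2) for every $\eta$ gives points $x_j\in S_R$ with $b_c(x_j)\to b_c(x_0)+R$. Their rays come within $o(1)$ of points $g_jx_0$ at times $l_j\ge R/2$. Hence
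$$c(g_j)=R+l_j+o(1).$$
Follow the radius from $x_0$ to $x_j$ and then the ray. On each part of this path, the increment of any $b\in\mathcal L_c$ differs from the length by $o(1)$.

Translate the final parts by $g_j^{-1}$ and pass to a subsequence. We obtain a segment arriving at $x_0$ and a segment leaving it, both calibrated by every $b\in\mathcal L_c$.

An arriving and a leaving calibrated segment form a minimizing curve, so they have the same direction at $x_0$. There is therefore a unique calibrated direction $e(c)$ at $x_0$, common to all of $\mathcal L_c$. The map $e:\mathcal S\to S^{n-1}$ is odd, because $\mathcal L_{-c}=-\mathcal L_c$. It is continuous by uniqueness and the Arzelà–Ascoli theorem.

The Borsuk–Ulam theorem gives $b_1\le n$, and shows that $e$ is onto when $b_1=n$. In that case every geodesic from $x_0$ is minimizing in the cover, so $x_0$ has no conjugate point. Finally, a torus without conjugate points is flat [11]. ∎

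## 3 The circular membrane

The normal modes of the unit disc are $J_m(\tau r)e^{\pm i(\tau t+m\theta)}$, where $(\tau,m)$ belongs to
$$\Sigma=\{(\tau,m):\tau>0,\ m\in\mathbb Z,\ J_m(\tau)=0\}.$$
We shall construct a nonnegative function of $(t,\theta)$ whose support is compact and narrow in $\theta$, and whose Fourier transform vanishes on $\Sigma$.

Such functions can be convolved, so finitely many parts of $\Sigma$ may be treated separately. Most of $\Sigma$ yields to the classical argument for separated frequencies [18]. The difficulty lies in the sectors corresponding to short periodic billiard orbits.

We write $\hat F(\xi)=\int F(x)e^{ix\cdot\xi}dx$. Let $D$ be the closed unit disc and $w(x)=(1-|x|^2)_+^5$.

For a function $f$ on a finite set $Z\subset\mathbb R$, let $\|f\|_Z$ be the least total variation of a complex measure $\mu$ on $[-\frac14,\frac14]$ such that $f(z)=\int e^{iyz}d\mu(y)$ on $Z$.

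**Lemma 3.1.** Let $Z\subset[-a,a]$, $a\ge1$, have gaps at least $\varkappa\in(0,1]$. There is $C$, depending only on $\varkappa$, such that:

1. $\|f\|_Z\le e^{Ca}\max_Z|f|$;
2. if $\ell\ge Ca$ and $f$ is holomorphic on $|z|\le\ell$ with $|f(z)|\le e^{|\operatorname{Im}z|/8}$, then $\|f\|_Z\le C\ell$.

**Proof.** The set has $k\le K=3a/\varkappa$ points. Interpolate by a polynomial of degree less than $k$ in $e^{iz/(4K)}$. The nodes with indices $i,j$ are at distance at least $c|i-j|/K$. The coefficients of the $i$-th Lagrange polynomial therefore have absolute sum at most
$$\frac{2^k(K/c)^{k-1}}{(i-1)!\,(k-i)!}\le2^ke^{2K/c}.$$
This proves the first statement.

For the second, put $j=\lfloor\ell/200\rfloor$ and
$$\varphi(z)=\frac{\sin(3z/16)}{\pi z}\left(\frac{\sin(z/(16j))}{z/(16j)}\right)^j,\qquad
\tilde f(z)=\int_{-\ell}^{\ell}\varphi(z-s)f(s)\,ds.$$
The kernel is the Fourier transform of a function bounded by $1$ and supported in $[-\frac14,\frac14]$. Hence $\|\tilde f\|_Z\le\ell$.

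Let $z$ be real and $|z|\le\ell/2$. Split the first sine into exponentials and move the two integrals to the upper and lower halves of the circle $|s|=\ell$. The residue is $f(z)$. On the circle the $j$-th power is at most $e^{-j+|\operatorname{Im}s|/16}$. Since $\frac3{16}=\frac1{16}+\frac18$, we get $|\tilde f(z)-f(z)|\le Ce^{-j}$. It remains to apply the first statement to $f-\tilde f$. ∎

**Lemma 3.2.** Let $e_1=(1,0)$, $0<\delta_0<1$, and
$$\mathcal U=\{\xi\in\mathbb C^2:|\xi-\lambda e_1|<\delta_0\lambda\ \text{ for some }\lambda>\lambda_0\}.$$
Let $\Psi$ be holomorphic on $\mathcal U$ and real at real points, with $|\nabla\Psi-e_1/4|\le10^{-3}$. Let $\Lambda\subset\mathbb R^2$ be uniformly separated, with $\Psi\in\pi\mathbb Z$ on $\Lambda\cap\mathcal U$.

Then there are $\eta,\lambda_1>0$ and a continuous function $F$, with $w/2\le F\le3w/2$, such that $\hat F(\sigma)=0$ whenever
$$\sigma\in\Lambda,\qquad|\sigma_2|\le\eta\sigma_1,\qquad\sigma_1\ge\lambda_1.$$

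**Proof.** The positive constants $c,C$ below do not depend on $N$, $y$ or $\eta$.

For a large integer $N$, let $\lambda_N\in[12N,13N]$ solve $\Psi(\lambda_N,0)=\pi N$. Near $\lambda_Ne_1$ the level set is a graph $\xi_1=X_N(\xi_2)$. The function $X_N$ is holomorphic for $|\xi_2|\le\delta_0N$, is real on the real axis, and satisfies $|X_N'|\le1/100$.

Let $\Lambda_N$ be the part of $\Lambda$ on this graph with $|\sigma_2|\le\eta\sigma_1$. Its second coordinates are uniformly separated and bounded by $14\eta N$. Denote the corresponding norm of Lemma 3.1 by $\|\cdot\|_N$.

*A function for each curve.* For $|y|\le1/4$ put $u=\Psi(\xi)-\pi N$ and
$$H(\xi)=e^{iy\xi_2}\frac{\sin u}{u}e^{-u^2/N}\chi(\xi_2),\qquad
\chi(z)=\frac1{\sqrt{\pi N}}\int_{-\delta_0N}^{\delta_0N}e^{-(z-s)^2/N}ds.$$
For $|\operatorname{Re}\xi-\lambda_Ne_1|\le4\delta_0N$ and $|\operatorname{Im}\xi|\le\delta_0N/100$ we have
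$$|H(\xi)|\le e^{0.6|\operatorname{Im}\xi|}\,e^{-(\operatorname{Re}u)^2/N}\chi(\operatorname{Re}\xi_2).$$
The product of the last two factors is at most $1$. It is $O(e^{-cN})$ when $|\operatorname{Re}\xi-\lambda_Ne_1|\ge2\delta_0N$.

Let $\zeta$ be a smooth cutoff at scale $N$, equal to $1$ within distance $2\delta_0N$ of $\lambda_Ne_1$ and supported within distance $3\delta_0N$. Define the entire function $g$ by $\hat g=\zeta H$. Then
$$\begin{aligned}
|g(x)|&\le CN^2e^{CN|\operatorname{Im}x|},\\
|g(x)|&\le C|x|^{-3}e^{-cN+CN|\operatorname{Im}x|}\quad\text{if }|\operatorname{Re}x|\ge3/4.
\end{aligned} \tag{1}$$
For the second bound, integrate by parts three times and shift $\xi$ by $-i(\delta_0N/200)\operatorname{Re}x/|\operatorname{Re}x|$. The shifted integral is exponentially small because $3/4>0.6$. The terms containing derivatives of $\zeta$ are supported where $H$ has the extra factor $e^{-cN}$.

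Set
$$F_{N,y}(x)=(1-|x|^{2N})_+^5\,g(x).$$
By (1),
$$|F_{N,y}|\le CN^2w,\qquad\|F_{N,y}-g\|_{L^1}\le Ce^{-cN}. \tag{2}$$
The factor $\sin u/u$ equals $1$ on the $N$-th curve and $0$ on the others. Thus, for small $\eta$ and $\sigma\in\Lambda_{N'}$,
$$\hat F_{N,y}(\sigma)=\delta_{NN'}e^{iy\sigma_2}+O(e^{-cN}),\qquad
\hat F_{N,y}(-\sigma)=O(e^{-cN}). \tag{3}$$

*Distant curves.* For $N'$ much larger than $N$, the errors in (3) are too large for the first part of Lemma 3.1. We show that the second part applies to them.

Let $\xi=\pm\rho(\cos\alpha,\sin\alpha)$, with $\rho$ and $\alpha$ complex, and let $R_\alpha$ be the rotation matrix. Rotation invariance of $D$ and analytic continuation in $\alpha$ give
$$\hat F_{N,y}(\xi)=\int_D\bigl(1-(x_1^2+x_2^2)^N\bigr)^5g(\pm R_\alpha x)e^{i\rho x_1}dx.$$
Assume $|\alpha|\le\beta$ and $\operatorname{Re}\rho\ge C_0N$. Integrate by parts five times in $x_1$; there are no boundary terms. Then replace $x_1$ by $x_1+i\beta\vartheta(|x|)$, where $\vartheta$ is smooth, $0\le\vartheta\le1$, $\vartheta=1$ on $[0,7/8]$ and $\vartheta(1)=0$.

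By (1) and Cauchy's estimates, the new integrand is bounded by $C_\beta|\rho|^{-5}e^{|\operatorname{Im}\rho|}$ times
$$e^{-cN+C\beta N}\quad\text{for }|x|\ge7/8,\qquad
N^2e^{C\beta N-\beta\operatorname{Re}\rho}\quad\text{for }|x|\le7/8.$$
Fix $\beta$ small and then $C_0$ large. With new constants,
$$|\hat F_{N,y}(\xi)|\le Ce^{-cN}|\rho|^{-5}e^{|\operatorname{Im}\rho|}. \tag{4}$$
Integration by parts alone gives $|\hat w(\xi)|\le C|\rho|^{-5}e^{|\operatorname{Im}\rho|}$.

Now let $\xi=(X_{N'}(z),z)$ with $|z|\le\delta N'$. For a small fixed $\delta$ we have $|\alpha|\le\beta$, $\operatorname{Re}\rho\ge N'$ and $|d\rho/dz|\le1/8$. Since $\rho$ is real for real $z$, it follows that $|\operatorname{Im}\rho|\le|\operatorname{Im}z|/8$.

If $\eta$ is small compared with $\delta$, then (4) and Lemma 3.1 give, for large $N'$,
$$\|\hat w\|_{N'}\le CN'^{-4},\qquad
\|\hat F_{N,y}(\pm\,\cdot)\|_{N'}\le Ce^{-cN}N'^{-4}\quad(N'\ge C_0N). \tag{5}$$

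*Iteration.* For functions on $\bigcup_{N\ge N_0}\Lambda_N$ put
$$\|f\|_*=\sum_{N\ge N_0}N^2\|f\|_N.$$
This norm is invariant under complex conjugation. Use the first part of Lemma 3.1 for $N'<C_0N$, and (5) for the remaining $N'$. Each of the two errors in (3) then has norm at most
$$CN^3e^{C\eta C_0N-cN}+Ce^{-cN}.$$
Fix $\eta$ small. For large $N_0$ this is at most $1/4$ for all $N\ge N_0$.

Given $f$ with $\|f\|_*<\infty$, choose measures $\mu_N$ attaining the norms $\|f\|_N$, and set
$$G=2\operatorname{Re}\sum_{N\ge N_0}\int F_{N,y}\,d\mu_N(y).$$
By (2) and the preceding estimate,
$$|G|\le C\|f\|_*w,\qquad\|\hat G-f\|_*\le\tfrac12\|f\|_*.$$
Repeat the construction on the remainder and sum. This gives a real continuous function $G_\infty$ with $\hat G_\infty=f$ on all these $\Lambda_N$ and $|G_\infty|\le2C\|f\|_*w$.

Take $f=-\hat w$. By (5), $\|f\|_*\le C/N_0$. For large $N_0$ the function $F=w+G_\infty$ has the required properties. ∎

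**Theorem 3.3.** For the circular membrane, (U) holds for every nonempty open set $\omega$.

**Proof.** Fix $\varepsilon>0$. We first construct a nonzero continuous function $F\ge0$, compactly supported in $\mathbb R\times[-\varepsilon,\varepsilon]$, with $\hat F=0$ on $\Sigma$.

*Separated sets.* Since $|\hat w(\xi)|\le C|\xi|^{-5}$, there is $R_0$ such that every $R_0$-separated set in the plane satisfies
$$\sum_{\sigma'\ne\sigma}|\hat w(\sigma-\sigma')|\le\hat w(0)/4.$$
Suppose that $\Lambda=-\Lambda$, $0\notin\Lambda$, and $\Lambda\cup\{0\}$ is $R_0$-separated. The equations
$$\sum_{\sigma'\in\Lambda}c_{\sigma'}\hat w(\sigma-\sigma')=-\hat w(\sigma),\qquad\sigma\in\Lambda,$$
have a unique solution in $\ell^1$. It is real and even, and has norm at most $1/3$. Hence
$$w(x)\Bigl(1+\sum c_\sigma e^{-i\sigma\cdot x}\Bigr) \tag{6}$$
is nonnegative and its transform vanishes on $\Lambda$. Fix an integer $Q\ge\max(2,2R_0/\varepsilon)$.

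*Spacing of the spectrum.* Let $(\tau,m)\in\Sigma$, so that $\tau>\max(|m|,2)$. Near $\tau$ the system
$$J_m'(s)=\frac msJ_m(s)-J_{m+1}(s),\qquad
J_{m+1}'(s)=J_m(s)-\frac{m+1}sJ_{m+1}(s)$$
has uniformly bounded coefficients. Therefore, for $|s-\tau|\le1$,
$$\frac{J_m(s)}{J_{m+1}(\tau)}=\tau-s+O(|s-\tau|^2),\qquad
\frac{J_{m+1}(s)}{J_{m+1}(\tau)}=1+O(|s-\tau|).$$
In particular $\Sigma$ is uniformly separated. For $1\le q\le Q$, the recurrence $J_{l+1}=(2l/s)J_l-J_{l-1}$ gives
$$\frac{J_{m+q}(s)}{J_{m+1}(\tau)}=U_{q-1}(m/\tau)+O_Q(|s-\tau|+1/\tau). \tag{7}$$
Here $U_{q-1}(\cos\beta)=\sin q\beta/\sin\beta$ is the Chebyshev polynomial. Its zeros are $\cos(\pi p/q)$, $0<p<q$.

*Resonant sectors.* Fix $\beta_0=\pi p/q$ with $0<p<q\le Q$, and write $\nu=\tau\cos\beta$. Debye's formula [19, Chapter 8] states that
$$H_\nu^{(1,2)}(\tau)=\Bigl(\frac2{\pi\tau\sin\beta}\Bigr)^{1/2}
e^{\pm i(\tau\sin\beta-\nu\beta-\pi/4)}\bigl(1+O(1/|\tau|)\bigr),$$
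uniformly for complex $\beta$ near $\beta_0$ and small $|\arg\tau|$.

Thus $\Theta=\frac1{2i}\log(H_\nu^{(1)}/H_\nu^{(2)})$ is holomorphic in $(\tau,\nu)$ there for large $|\tau|$, and is real at real points. By Cauchy's estimates, $\nabla\Theta=(\sin\beta,-\beta)+o(1)$. On $\Sigma$ we have $\Theta\in\pi/2+\pi\mathbb Z$. Hence
$$\Psi=q(\Theta-\pi/2)+\pi p\nu$$
takes values in $\pi\mathbb Z$ on $\Sigma$. Its gradient tends to $(q\sin\beta_0,0)$ as $\beta\to\beta_0$ and $|\tau|\to\infty$.

Put $L=4q\sin\beta_0$ and $\varepsilon'=\varepsilon/(2Q^2)$, and use the dual coordinates
$$x=\Bigl(\frac{t+\theta\cos\beta_0}L,\frac\theta{\varepsilon'}\Bigr),\qquad
\xi=\bigl(L\tau,\varepsilon'(\nu-\tau\cos\beta_0)\bigr).$$
Lemma 3.2 applies with small $\delta_0$ and large $\lambda_0$. It gives a nonnegative function supported in $|\theta|\le\varepsilon'$. The transform of this function vanishes at all points of $\Sigma$ with $\tau$ large and $m/\tau$ in some neighbourhood of $\cos\beta_0$.

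*The remaining points.* Let $\Sigma'$ consist of the points of $\Sigma$ with $\tau$ sufficiently large and $m/\tau$ outside all these neighbourhoods. By (7) there is $c>0$ such that distinct points of $\Sigma'\cup(-\Sigma')\cup\{0\}$ satisfy $|m-m'|>Q$ or $|\tau-\tau'|\ge c$.

In the coordinates $(R_0\tau/c,\varepsilon m/2)$ this set is $R_0$-separated. Formula (6) gives a nonnegative function, supported in $|\theta|\le\varepsilon/2$, whose transform vanishes on $\Sigma'$.

Only finitely many points of $\Sigma$ are left. For each of them use the measure $\delta_{(0,0)}+\delta_{(\pi/\tau,0)}$. The convolution of all the functions and measures obtained is the required $F$. Let its support lie in $|t|\le T_1$.

*Conclusion.* Expansion in normal modes shows that every wave satisfies
$$\iint F(t,\theta)\,v(t_0+t,r,\theta_0+\theta)\,dt\,d\theta=0$$
for almost all $(t_0,r,\theta_0)$. Choose $\varepsilon$ so that, for an open set of $(r,\theta_0)$, the arcs of half-angle $\varepsilon$ about these points lie in $\omega$.

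Let $v\ge0$ on $(0,T)\times\omega$. Since $F$ is positive on an open set, $v$ vanishes on $I\times\omega'$, where $\omega'$ is nonempty and open and $I$ has length $T-2T_1$. If this length exceeds twice the diameter, the Holmgren uniqueness theorem [8] gives $v=0$. ∎

Lemma 2.1 and Theorems 2.2, 2.5 and 3.3, together with Corollary 1.3 for $h=1$, give the main result.

**Theorem 3.4.** Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with real-analytic boundary. For the wave equation with the Dirichlet condition, the following are equivalent:

1. $\Omega$ is a disc.
2. For every nonempty open $\omega\subset\Omega$ there is $T$ such that every nonzero wave changes sign in $(0,T)\times\omega$.
3. For every nonempty open $\omega\subset\Omega$ there is $T$ such that the membrane is approximately controllable in $H_0^1\times L^2$ in time $T$ by nonnegative $L^2$ forces supported in $\omega$.

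If $\Omega$ is not a disc, it contains a closed disc $B$ with the following property. For all $T,\varepsilon>0$, some elementary wave satisfies $|v-1|<\varepsilon$ on $[0,T]\times B$.

The sufficiency proved here concerns the disc only. In higher dimensions and on closed manifolds, Theorems 2.3 and 2.6 give necessary conditions, and no converse is claimed.
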